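\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normf}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\Alo}{A^{\mathrm{lo}}}
\newcommand{\Ahi}{A^{\mathrm{hi}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
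\allowdisplaybreaks

\title{Existence of the Maximum Likelihood Estimator in Ising Models:\\ A Sharp Threshold at One Sample per Spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many uniform samples are needed for the maximum likelihood estimator of a fully connected Ising model on $n$ spins to exist.
The estimator fails to exist exactly when all samples are zeros of a nonzero quadratic polynomial that is nonnegative on the hypercube.
With fewer than $n$ samples, the square of a linear form is such a polynomial.
We prove that with $(1+\eps)n$ samples there is no such polynomial, with high probability.
The threshold is therefore $(1+o(1))n$, and it is the same for samples from mean-field models in the Dobrushin regime.
The proof constructs a second distribution on the hypercube with nearly the moments of the sample, and shows that it cannot concentrate near the zeros of the polynomial.
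\end{abstract}

\section{Introduction}
Ising models, or fully visible Boltzmann machines, are a standard description of dependent binary data in machine learning, statistics and neuroscience \citep{ackley,wj}. The classical way to fit them is maximum likelihood, which looks for couplings that reproduce the pairwise moments of the sample. Such couplings need not exist. If the sample moments lie on the boundary of the set of all possible moments, the likelihood has no maximizer and the fitted couplings diverge \citep{bn}. Penalized or constrained estimators avoid this problem and exploit prior bounds on the couplings \citep{rwl,km}. For the maximum likelihood estimator (MLE) itself, the first question is how many samples it needs in order to exist.

This question has sharp answers in other models. The MLE of a centered Gaussian in dimension $n$ exists from $n$ samples on, and there is a detailed theory for Gaussian graphical models \citep{uhler}. For logistic regression with uninformative labels the threshold is two samples per dimension \citep{cover}, and \citet{cs} computed it for informative labels and Gaussian covariates. For discrete graphical models, existence has been characterized in polyhedral terms \citep{efrs,fr}. These criteria do not directly give a sample size, and for the Ising model the relevant polytope has an NP-hard membership problem \citep{pitowsky}. The closest work is that of \citet{bbs}. They study uniform samples from the hypercube and find sharp thresholds for several exponential families, including the one without interactions. They leave the Ising case open.

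To our knowledge, earlier tools locate the Ising threshold only up to a constant factor. A rank argument shows that $n$ samples are necessary. In the other direction, if the MLE does not exist then some spin is weakly linearly separable given the others. This links the problem to the threshold of \citet{cover}, which lies at $2n$.

In this paper we show that the threshold is $(1+o(1))n$. By duality, the task is to find how many random points of the hypercube can be zeros of a nonnegative quadratic polynomial. Many such polynomials are not sums of squares. We prove that, to first order, they cannot vanish at more random points than a single square can.

\textbf{Summary of Contributions.}
\begin{itemize}
\item We prove the sharp threshold $(1+o(1))n$ for uniform samples, whether or not the fitted model has external fields. This settles the Ising case of the threshold question of \citet{bbs}.
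\item We extend the threshold to samples from any zero-field Ising model that satisfies Dobrushin's condition with a fixed margin and whose individual couplings tend to zero. This includes the Curie--Weiss model at every fixed temperature above the critical one.
\item We obtain the threshold at which random vertices of the cut polytope stop sharing a facet. We also obtain the capacity of a Hopfield network that must store random patterns as global energy minima.
\end{itemize}

\section{Problem Setting and Notation}
We write $[n]=\{1,\dots,n\}$ and $r_-=\max(-r,0)$. The norm $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. The inner product of matrices is $\ip{A}{A'}=\tr(A^\top A')$, with norm $\normf{\cdot}$. The $i$-th column of a matrix $A$ is $A_i$. For a vector $v$, the vector $v_T$ keeps the coordinates in $T$ and sets the others to zero. We put $\clip_R(r)=\max(-R,\min(r,R))$ and $\sgn(0)=-1$, and apply both functions entrywise.

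Let $\Hn$ be the space of symmetric $n\times n$ matrices with zero diagonal. The Ising model with couplings $J\in\Hn$ is
\[
P_J(x)\propto\exp\bigl(\tfrac12x^\top Jx\bigr),\qquad x\in\cube .
\]
The model \emph{with fields} has an additional term $\ip{h}{x}$ in the exponent, with $h\in\R^n$.

We observe independent samples $x^{(1)},\dots,x^{(N)}$ from $P_{J^*}$. They form the rows of $X\in\{\pm1\}^{N\times n}$, and $S=X^\top X/N$ is their moment matrix. We say that the MLE \emph{exists} if $\sum_k\log P_J(x^{(k)})$ attains its supremum over $J\in\Hn$.

\begin{definition}[Weakly Coupled Ising Model]
The model $P_{J^*}$ belongs to the class $\mathrm{WIM}(n,\lambda,\delta)$ if it has the following properties:
\begin{enumerate}[label=\textnormal{(P\arabic*)}]
\item Dobrushin Condition: $\sum_j|J^*_{ij}|\le\lambda<1$ for all $i$; \label{P1}
\item Small Couplings: $|J^*_{ij}|\le\delta$ for all $i,j$. \label{P2}
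\end{enumerate}
\end{definition}

The uniform distribution, $J^*=0$, belongs to all of these classes. The definition restricts only the source of the data. The likelihood is always maximized over all of $\Hn$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, with all named constants fixed, uniformly over the class. Every $o(\cdot)$ term is deterministic and depends only on $n$ and the named constants. From Lemma~\ref{lem:regular} to Lemma~\ref{lem:gap} we fix $\eps\in(0,1/2]$ and take $N=\lceil(1+\eps)n\rceil\le2n$.

\section{The Moment Cone and Related Lemmas}
In this section we describe the obstructions to existence and bound their size. The proofs are in Appendix~\ref{app:cone}.

The matrix $S$ lies in the \emph{moment cone}, which is generated by the rank-one matrices $yy^\top$ with $y\in\cube$. For $A\in\Hn$, put
\[
M(A)=\max_{y\in\cube}y^\top Ay .
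\]
If $A\ne0$, then $y^\top Ay$ is nonconstant and has mean zero on the hypercube, so $M(A)>0$. The polynomial $M(A)-y^\top Ay$ is nonnegative on the hypercube, and so it belongs to the dual of the moment cone. We call a nonzero $A\in\Hn$ a \emph{certificate} if this polynomial vanishes at every sample. An equivalent condition is $\ip{A}{S}=M(A)$. The first lemma is a case of the classical criterion of \citet{bn}.

\begin{lemma}[Existence Condition]\label{lem:exist}
The MLE exists if and only if there is no certificate. If $N<n$, there is always a certificate.
\end{lemma}

The next lemma collects the properties of the sample that we use.

\begin{lemma}[Sample Regularity]\label{lem:regular}
There are $B\ge1$ and $\kappa,\theta_0,\delta_0\in(0,1)$, depending only on $\lambda$ and $\eps$, such that for samples from $\mathrm{WIM}(n,\lambda,\delta_0)$ the following hold w.h.p.:
\begin{enumerate}[label=\textnormal{(\alph*)}]
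\item $\norm{X}\le B\sqrt N$;
\item $\norm{Xv}_1\ge\kappa N\norm{v}$, and hence $\norm{Xv}\ge\kappa\sqrt N\norm v$, for all $v\in\R^n$;
\item $\norm{(S_i)_{T\setminus\{i\}}}\le\kappa/2$ for all $i$ and all $T\subset[n]$ with $|T|\le\theta_0n$.
\end{enumerate}
\end{lemma}

A certificate cannot be increased by flipping one coordinate of a sample. Together with Lemma~\ref{lem:regular}, this controls its Frobenius norm.

\begin{lemma}[Size of a Certificate]\label{lem:size}
If \textnormal{(a)--(c)} hold, then every certificate with $M(A)=n$ satisfies $\normf{A}^2\le Kn$, where $K=4B^4/(\kappa^4\theta_0^2)$.
\end{lemma}

\section{Auxiliary Distribution and Analysis}
In this section we rule out certificates. The argument has two parts. We first build a distribution $\nu$ on the hypercube whose moment matrix is close to $S$. If $A$ were a certificate, $\nu$ would be concentrated on near-maximizers of $y^\top Ay$. We then show that this is impossible, by flipping a few random coordinates and asking whether the flips can be located afterwards. They can be located at a near-maximizer, but not at a draw from $\nu$. The proofs are in Appendices~\ref{app:aux} and~\ref{app:main}.

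\subsection{Auxiliary Distribution}
In this subsection the samples are uniform, and $B,\kappa$ are the constants of Lemma~\ref{lem:regular} for $\lambda=0$.

If $c$ is uniform on the unit sphere of $\R^N$, then $X^\top c$ has moment matrix exactly $S$, but it is not a sign vector. We reweight $c$ so that the coordinates of $X^\top c$ are close to $\pm1$. Fix $\eta\in(0,1/2]$, put $b=\sqrt{1-\eta^2}$, and define
\[
u_{\pm1}(r)=\frac1\eta\exp\Bigl(\frac{r^2}2-\frac{(r\mp b)^2}{2\eta^2}\Bigr),\qquad
u=\frac{u_{+1}+u_{-1}}2,\qquad \psi=\frac{u_{+1}-u_{-1}}2 .
\]
Thus $u$ is the density of $\frac12\mathcal N(b,\eta^2)+\frac12\mathcal N(-b,\eta^2)$ with respect to $\mathcal N(0,1)$. These two distributions have the same mean and variance. Let
\[
G=\bigl\{c\in\R^N:\ 1-1/N\le\norm c\le1,\ \ \norm c_4^4\le6/N,\ \ \norm c_\infty\le N^{-2/5}\bigr\},
\]
and let $dc$ be Lebesgue measure, scaled so that the unit ball has measure one. Given $X$, we let $\nu$ be the distribution on pairs $(c,y)\in G\times\cube$ with density $w/Z$, where
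\begin{equation}\label{eq:nu}
w(c,y)=\prod_{i=1}^n\tfrac12u_{y_i}(\ip{X_i}{c}),\qquad Z=\int_G\prod_{i=1}^nu(\ip{X_i}{c})\,dc .
\end{equation}

This is a symmetric perceptron with one constraint for each spin. We analyze it by the second moment method, as was done for symmetric binary perceptrons by \citet{apz}. Related likelihood ratios, in which one direction of a Gaussian is replaced by a moment-matching distribution, appear in \citet{dks} and \citet{ddw}. The following inequality lets the method reach every ratio $N/n>1$, however small $\eta$ is.

\begin{lemma}[Gaussian Overlap]\label{lem:gauss}
Let $g,g'$ be standard jointly Gaussian variables with correlation $q\in(-1,1)$. Then
\[
\E\,u(g)u(g')\le(1-q^2)^{-1/2},\qquad \E\,\psi(g)\psi(g')=b^2q+O_\eta(|q|^3).
\]
\end{lemma}

\begin{lemma}[Moment Matching]\label{lem:match}
There is $z_0=z_0(\eps,\eta)>0$ such that w.h.p.\ $Z\ge z_0$ and
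\[
\normf{\E_\nu\,yy^\top-b^2S-\eta^2I}=o(\sqrt n).
\]
\end{lemma}

In the next two lemmas it is essential that $a$, $C_0$ and $\tau_0$ do not depend on $\eta$.

\begin{lemma}[No Preferred Directions]\label{lem:spread}
For $\zeta\in(0,1)$ there is $a=a(\eps,\zeta)>0$ with the following property. For each $\eta\le\zeta/6$, w.h.p.\ every $\cS\subset\cube$ with $|\cS|\le e^{an}$ satisfies
\[
\nu\bigl\{\ip ys>\zeta n\text{ for some }s\in\cS\bigr\}=o(1).
\]
\end{lemma}

Let $F\subset[n]$ contain each index independently with probability $\tau$, and let $y^F$ be $y$ with the coordinates in $F$ negated. A \emph{guessing rule} $\cF$ assigns to each $z\in\cube$ a family $\cF(z)$ of subsets of $[n]$. Its \emph{level} is $\max_z\Pp\{F\in\cF(z)\}$, the largest chance of success on an input that is unrelated to $F$.

\begin{lemma}[Hidden Flips]\label{lem:hidden}
There are $C_0,\tau_0>0$, depending only on $\eps$, with the following property. For each $\tau\in(0,\tau_0]$ and $\eta\in(0,1/2]$, w.h.p.\ every guessing rule of level at most $e^{-C_0\tau n}$ satisfies
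\[
\Pp\{F\in\cF(y^F)\}=o(1),
\]
where $y\sim\nu$ and $F$ are independent.
\end{lemma}

Near-maximizers of a quadratic form behave in the opposite way. The next lemma does not involve the sample. Given $L>0$, we write $A=\Alo+\Ahi$, where $\Ahi$ is the part of the spectral decomposition with eigenvalues outside $[-L,L]$.

\begin{lemma}[Visible Flips]\label{lem:visible}
Given $K,H\ge1$ and $a,C_0,\tau_0>0$, there are $\tau\in(0,\tau_0]$, $L\ge H$ and $\gamma\in(0,1/4]$ such that the following holds for large $n$. Let $A\in\Hn$ satisfy $\normf A^2\le Kn$ and $M(A)\le n$. Then there are a set $\cS\subset\cube$ with $|\cS|\le e^{an}$ and a guessing rule $\cF$ of level at most $e^{-C_0\tau n}$ such that $\Pp\{F\in\cF(y^F)\}\ge1/2$ for every $y\in\cube$ with
\begin{equation}\label{eq:typical}
y^\top Ay\ge(1-\gamma)n,\qquad |y^\top\Ahi y|\le\frac n4,\qquad \norm{\Alo y}^2\le Hn,\qquad \max_{s\in\cS}\ip ys\le\frac n{16H}.
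\end{equation}
\end{lemma}

Lemmas~\ref{lem:match}--\ref{lem:visible} separate $S$ from the boundary in all directions of bounded size.

\begin{lemma}[Uniform Gap]\label{lem:gap}
For $K\ge1$ there is $\gamma_1=\gamma_1(\eps,K)>0$ such that, for uniform samples, w.h.p.\ every $A\in\Hn$ with $\normf A^2\le Kn$ and $M(A)\le n$ satisfies $\ip AS\le(1-\gamma_1)n$.
\end{lemma}

\subsection{Statistical Conditions of Existence}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\lambda\in[0,1)$ and $\eps>0$ there is $\delta>0$ such that the following holds for $N$ independent samples from any model in $\mathrm{WIM}(n,\lambda,\delta)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $N<n$, the MLE does not exist.
\item If $N\ge(1+\eps)n$, the MLE exists w.h.p.
\end{enumerate}
Both statements also hold when the fitted model has fields. In particular, if $\lambda$ is fixed and $\max_{ij}|J^*_{ij}|\to0$, the threshold is $(1+o(1))n$.
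\end{theorem}

\begin{proof}[Proof Sketch]
Part (i) is Lemma~\ref{lem:exist}. For part (ii), suppose that there is a certificate, and scale it so that $\ip AS=M(A)=n$. Lemma~\ref{lem:size} gives $\normf A^2\le Kn$. For uniform samples this contradicts Lemma~\ref{lem:gap}. A weakly coupled sample can be turned into a uniform one by changing a small fraction of its entries. This changes $\ip AS$ by less than $\gamma_1n$, so the contradiction remains. Fields are handled by adding one spin.
\end{proof}

\section{Discussions}
The agreement with the Gaussian threshold comes from a numerical fact. The overlap $q$ of two random directions in $\R^N$ has density proportional to $(1-q^2)^{(N-3)/2}$. By Lemma~\ref{lem:gauss}, each of the $n$ spins multiplies it by at most $(1-q^2)^{-1/2}$. As $q\to1$ and $\eta\to0$, that bound reduces to $1/2<\log2$, where $\log2$ is the entropy of an unbiased spin. We do not claim the same threshold for distributions of low entropy.

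Some restriction on $J^*$ is necessary. If the only coupling is $J^*_{12}=n$, then w.h.p.\ two spins agree throughout any sample of polynomial size, and the MLE does not exist. Our $\delta$ depends on $\eps$, so the theorem does not give the exact constant for a bounded-degree model with couplings of fixed strength. That case remains open, as do the width of the transition and the sharp threshold for interactions of order three or more.

A certificate for the Ising model on a subgraph is also one for the complete graph. Thus, on the event of Theorem~\ref{thm:main}(ii), the MLE exists on all graphs simultaneously. The theorem concerns existence only. It does not say that the MLE is accurate at this sample size, or that it can be computed efficiently.

\section{Example Models}
In this section we apply Theorem~\ref{thm:main} to several familiar settings. The first is the geometric form of the uniform case.

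\begin{example}[Random Cuts]
The convex hull of the matrices $yy^\top$, $y\in\cube$, is an affine copy of the cut polytope and has dimension $\binom n2$. A certificate exposes a proper face that contains the samples. So any $n-1$ vertices share a facet, while $(1+\eps)n$ independent uniform vertices w.h.p.\ do not.
\end{example}

The capacity of an associative memory is usually defined by local stability of the stored patterns \citep{gardner}. The projection rule does more: it makes any $N<n$ patterns global minima of the energy \citep{pgd,ks}.

\begin{example}[Associative Memory]
W.h.p., no nonconstant quadratic energy on $\cube$ has $(1+\eps)n$ independent uniform patterns among its global minima. For storage as global minima, the projection rule is therefore asymptotically optimal among all choices of weights and biases.
\end{example}

The last example covers dependent data.

\begin{example}[Mean-field Models]
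Take a graph of maximum degree at most $d$, where $d\to\infty$, with couplings of arbitrary signs and magnitude at most $\lambda/d$ for a fixed $\lambda<1$. Then \ref{P1} holds and \ref{P2} holds with $\delta\to0$, so the threshold is $(1+o(1))n$. This includes the Curie--Weiss model $J^*_{ij}=\lambda/n$. It also includes the Ising blockmodel of \citet{brs} when both of its couplings have magnitude at most $\lambda/n$.
\end{example}

\newpage
\appendix

\section{Proofs of Cone Lemmas}\label{app:cone}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The average log-likelihood is $\ell(J)=\frac12\ip JS-\log\sum_ye^{y^\top Jy/2}$, and $\ell(J)\le-\frac12(M(J)-\ip JS)$. If there is no certificate, then $M(J)-\ip JS$ has a positive minimum on the unit sphere of $\Hn$. By homogeneity $\ell(J)\to-\infty$ as $\normf J\to\infty$, so the maximum is attained.

If $A$ is a certificate, the derivative of $\ell$ at any $J$ in the direction $A$ is $\frac12(M(A)-\E_{P_J}y^\top Ay)$. This is positive because $P_J$ has full support. So there is no maximizer.

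If $N<n$, choose $v\ne0$ with $Xv=0$. It has at least two nonzero coordinates. Hence $A=\operatorname{diag}(v_i^2)-vv^\top$ is nonzero, and $y^\top Ay=\norm v^2-\ip vy^2$ is maximal at every sample.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $x\sim P_{J^*}$, and write $W=\ip vx$ for a unit vector $v$. By symmetry $\E W=0$. The conditional mean of $x_i$ given the other spins is $m_i=\tanh\ip{J^*_i}{x}$. So the Dobrushin interdependence matrix is entrywise at most $(|J^*_{ij}|)$, and its row and column sums are at most $\lambda<1$. Under this condition, \citet{kulske} shows that a function with coordinate oscillations $d_i$ is sub-Gaussian around its mean, with variance proxy $O_\lambda(\sum_id_i^2)$. Hence
\begin{equation}\label{eq:subg}
\Pp\{|W|\ge r\}\le2e^{-r^2/C}\qquad(r\ge0).
\end{equation}
In this proof, $C$ denotes constants that depend only on $\lambda$.

\emph{Part (a).} For fixed unit vectors $v',v$, the variable $\ip{v'}{Xv}$ is sub-Gaussian by \eqref{eq:subg} and independence of the rows. A union bound over $1/4$-nets of the two spheres gives (a) \citep[Section~4.4]{vershynin}. On this event $\norm{Xv}_1\le BN\norm v$ for all $v$.

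\emph{Part (b).} We first prove a small-ball bound by conditional centering, as in \citet{chatterjee}. Put $e_i=x_i-m_i$. For a function $\phi$ on the hypercube, let $\partial_i\phi$ be half the difference of its values at $x_i=1$ and $x_i=-1$. Conditioning on the other spins gives
\[
\E[e_i\phi]=\E[(1-m_i^2)\,\partial_i\phi],\qquad 1-m_i^2\ge1-\tanh^21\ge0.4 .
\]
Taking $\phi=e_j$ gives $\E e_i^2\le1$ and $|\E e_ie_j|\le|J^*_{ij}|$ for $j\ne i$. So $\E(\sum_{i\in T}v_ie_i)^2\le2\norm{v_T}^2$ for every $T\subset[n]$. If $\varphi:\R\to\R$ is nondecreasing, then $v_i\partial_i\varphi(W)\ge0$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:stein}
0.4\sum_{i\in T}\E[v_i\,\partial_i\varphi(W)]\le\sqrt2\,\norm{v_T}\,\bigl(\E\varphi(W)^2\bigr)^{1/2}.
\end{equation}
With $\varphi(r)=r$ and $T=[n]$ we get $\E W^2\ge0.08$. Since $\E W^4\le C$, H\"older's inequality gives $\E|W|\ge c_1$ for some $c_1=c_1(\lambda)\in(0,1)$.

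Next let $s\in(0,1)$, $r\ge s$, $T=\{i:|v_i|\le s/2\}$ and $\varphi=\clip_{2r}$. If $|W|\le r$ and $i\in T$, then $v_i\partial_i\varphi(W)=v_i^2$. So \eqref{eq:stein} gives
\begin{equation}\label{eq:smallball}
\norm{v_T}\,\Pp\{|W|\le r\}\le8r\qquad(r\ge s).
\end{equation}

We now split the sphere, following \citet{lprt}. Put $\vartheta=c_1/(8B)$, and call a unit vector \emph{flat} if $\norm{v_T}\ge\vartheta$. For flat $v$, \eqref{eq:smallball} gives
\[
\E e^{-|W|/s}=\int_0^\infty e^{-r}\,\Pp\{|W|\le sr\}\,dr\le16s/\vartheta .
\]
Hence $\Pp\{\norm{Xv}_1\le sN\}\le(16es/\vartheta)^N$. The set of flat vectors contains an $s/(2B)$-net of itself of size at most $(5B/s)^n$. Since $N\ge(1+\eps)n$, the product of these two quantities tends to zero when $s=s(\lambda,\eps)$ is small. Together with (a), this gives $\norm{Xv}_1\ge sN/2$ for all flat $v$, w.h.p.

The unit vectors with at most $4/s^2$ nonzero coordinates have a $c_1/(4B)$-net of size $n^{O(1)}$. By \eqref{eq:subg} and $\E|W|\ge c_1$, w.h.p.\ $\norm{Xv}_1\ge3c_1N/4$ on this net. So $\norm{Xv}_1\ge c_1N/2$ for all these sparse unit vectors. If $v$ is not flat, then $v-v_T$ has at most $4/s^2$ nonzero coordinates and norm at least $1/2$. Therefore $\norm{Xv}_1\ge(c_1/4-B\vartheta)N=c_1N/8$. This proves (b) with $\kappa=\min(s/2,c_1/8)$.

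\emph{Part (c).} Let $v$ be a unit vector with $v_i=0$. Then $\ip{S_i}{v}$ is an average of $N$ independent copies of the sub-Gaussian variable $x_iW$. By \ref{P1}, \ref{P2} and \eqref{eq:subg},
\[
|\E x_iW|=|\E m_iW|\le C\norm{J^*_i}\le C\sqrt{\delta_0}.
\]
Take a union bound over $i$, over sets $T$ of size $\lfloor\theta_0n\rfloor$, and over a $1/2$-net of the unit vectors supported on $T\setminus\{i\}$. There are at most $n(5e/\theta_0)^{\theta_0n}$ choices. So w.h.p.\ all the norms in (c) are at most $C\sqrt{\delta_0}+C\sqrt{\theta_0\log(5e/\theta_0)}$. This is at most $\kappa/2$ for small $\delta_0$ and $\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Flipping $x_i$ changes $x^\top Ax$ by $-4x_i\ip{A_i}{x}$. So $x_i^{(k)}\ip{A_i}{x^{(k)}}\ge0$ for all $i,k$. Averaging over $k$ and using (b),
\[
\ip{A_i}{S_i}=\norm{XA_i}_1/N\ge\kappa\norm{A_i}.
\]
Summing over $i$ gives $\sum_i\norm{A_i}\le n/\kappa$. Hence $T=\{j:\norm{A_j}>1/(\kappa\theta_0)\}$ has at most $\theta_0n$ elements. By (c), $A_{ii}=0$ and $\norm{S_i}\le B^2$,
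\[
\kappa\norm{A_i}\le\ip{A_i}{S_i}\le\frac\kappa2\norm{A_i}+B^2\norm{(A_i)_{T^c}}.
\]
Rearranging, squaring, summing over $i$ and using the symmetry of $A$, we obtain
\[
\normf A^2\le\frac{4B^4}{\kappa^2}\sum_{j\notin T}\norm{A_j}^2\le Kn.\qedhere
\]
\end{proof}

\section{Proofs of Auxiliary Distribution Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $h_k$ be the orthonormal Hermite polynomials. Mehler's formula states that, for $|\rho|<1$,
\[
\mathcal M_\rho(r,r'):=\sum_{k\ge0}\rho^kh_k(r)h_k(r')=\frac1{\sqrt{1-\rho^2}}\exp\Bigl(\frac{2\rho rr'-\rho^2(r^2+r'^2)}{2(1-\rho^2)}\Bigr).
\]
We have $u_{\pm1}(r)=\mathcal M_b(r,\pm1)$ and $\E h_k(g)h_l(g')=q^k\mathbf 1\{k=l\}$. So $\E u_y(g)u_{y'}(g')=\mathcal M_\rho(y,y')$ for $y,y'\in\{\pm1\}$, where $\rho=b^2q$. With $z=\rho/(1-\rho^2)$, this gives
\[
\E u(g)u(g')=\frac{e^{-\rho z}\cosh z}{\sqrt{1-\rho^2}},\qquad \E\psi(g)\psi(g')=\frac{e^{-\rho z}\sinh z}{\sqrt{1-\rho^2}} .
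\]
The second expression is $\rho+O_\eta(|\rho|^3)$, since $|\rho|\le b^2<1$.

For the first, since $|\rho|\le|q|$, it suffices to prove $\log\cosh z\le\rho z$ for $0\le\rho<1$. If $\rho^2\le1/2$, then $z\le2\rho$ and $\log\cosh z\le z^2/2\le\rho z$. Otherwise $z\ge\sqrt2$, and
\[
\log\cosh z-\rho z=\frac\rho{1+\rho}-\log2+\log(1+e^{-2z})\le\frac12-\log2+e^{-2\sqrt2}<0.\qedhere
\]
\end{proof}

We now fix notation for the next two proofs. Constants in $O(\cdot)$ may depend on $\eps$ and $\eta$. Let $\xi$ be uniform on $\{\pm1\}^N$, so that the columns of $X$ are independent copies of $\xi$. For $c,c'\in G$, put
\[
q=\frac{\ip c{c'}}{\norm c\norm{c'}},\qquad m(c)=\E u(\ip\xi c),\qquad R=\E u(\ip\xi c)u(\ip\xi{c'}).
\]

The set $G$ has measure at least $1/4$ for large $N$. Indeed, for a uniform point of the ball, the radius and the direction $\hat c$ are independent. The radial condition has probability at least $1-1/e$. Moreover $\E\norm{\hat c}_4^4=3/(N+2)$, and $\norm{\hat c}_\infty\le N^{-2/5}$ w.h.p. For two independent uniform points of the ball, the density of $q$ is at most $\sqrt N(1-q^2)^{(N-3)/2}$. In particular, every fixed moment of $\sqrt Nq$ is bounded.

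Signs and standard Gaussians have the same first three moments. We can therefore replace the coordinates of $\xi$ by Gaussians one at a time (Lindeberg's method). For a fixed function $\Phi$ with bounded derivatives up to order four, this gives
\begin{equation}\label{eq:lind}
\E\Phi(\ip\xi c,\ip\xi{c'})=\E\Phi(g,g')+O_\Phi(1/N),
\end{equation}
where $g,g'$ have correlation $q$. Here the replacement costs $O(\norm c_4^4+\norm{c'}_4^4)$, and normalizing $c,c'$ costs $O(1/N)$. The functions $u$ and $\psi$ are Schwartz functions, so \eqref{eq:lind} applies to them. With Lemma~\ref{lem:gauss}, we get
\begin{equation}\label{eq:mR}
m(c)=1+O(1/N),\qquad 0\le R\le(1+O(1/N))(1-q^2)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
\emph{Step 1: factorization of $R$.} Expand $u(\ip\xi c)=\sum_{T\subset[N]}\hat u_c(T)\xi^T$, where $\xi^T=\prod_{k\in T}\xi_k$. We claim that
\begin{equation}\label{eq:walsh}
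\max_{T\ne\emptyset}|\hat u_c(T)|=O(N^{-6/5})\qquad(c\in G).
\end{equation}
For $T'\subset T$ with $|T'|=j$, the fundamental theorem of calculus gives
\[
\hat u_c(T)=\Bigl(\prod_{k\in T'}c_k\Bigr)\,\E\bigl[\xi^{T\setminus T'}u^{(j)}(\ip{\tilde\xi}{c})\bigr].
\]
Here $\tilde\xi$ is $\xi$ with the coordinates in $T'$ replaced by independent uniform variables on $[-1,1]$. If $|T|\ge3$, take $j=3$ and use $\norm c_\infty\le N^{-2/5}$. If $|T|=2$, take $j=2$. The expectation is then $\E u''(g)+O(N^{-2/5})$, and
\[
\E u''(g)=\E(g^2-1)u(g)=b^2+\eta^2-1=0.
\]
If $|T|=1$, the coefficient is zero because $u$ is even. This proves \eqref{eq:walsh}.

We have $R-m(c)m(c')=\sum_{T\ne\emptyset}\hat u_c(T)\hat u_{c'}(T)$. Multiplying the coordinates of $c$ by signs $\sigma_k$ preserves $G$ and multiplies $\hat u_c(T)$ by $\sigma^T$. Averaging over $\sigma$, and using \eqref{eq:walsh} and Parseval's identity,
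\[
\iint_{G\times G}\bigl(R-m(c)m(c')\bigr)^2=\iint_{G\times G}\sum_{T\ne\emptyset}\hat u_c(T)^2\hat u_{c'}(T)^2=O(N^{-12/5}).
\]
So $n(R-m(c)m(c'))\to0$ in measure. Let $k\in\{n-2,n\}$. By \eqref{eq:mR}, $m(c)^k$ lies between two positive constants, and so $R^k-m(c)^km(c')^k\to0$ in measure. Also by \eqref{eq:mR},
\[
\iint_{G\times G}R^{(1+\eps/2)k}\le O(\sqrt N)\int_{-1}^1(1-q^2)^{(\eps n/2-3)/2}\,dq=O(1).
\]
Convergence in measure and this bound imply
\begin{equation}\label{eq:factor}
\norm{R^k-m(c)^km(c')^k}_{L^{1+\eps/4}(G\times G)}\to0 .
\end{equation}

\emph{Step 2: the normalization.} The mean $\E Z=\int_Gm(c)^n\,dc$ is bounded below by a positive constant. The variance of $Z$ is $\iint(R^n-m(c)^nm(c')^n)$, which tends to zero by \eqref{eq:factor}. So $Z\ge z_0$ w.h.p.

\emph{Step 3: the moments.} For $i\ne j$, put $D_{ij}=Z\,(\E_\nu y_iy_j-b^2S_{ij})$. With $t=X^\top c$,
\[
D_{ij}=\int_G\bigl[\psi(t_i)\psi(t_j)-b^2S_{ij}u(t_i)u(t_j)\bigr]\prod_{l\ne i,j}u(t_l)\,dc .
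\]
Write $u_c=u(\ip\xi c)$ and $\psi_c=\psi(\ip\xi c)$. Since $S_{ij}=\ip{X_i}{X_j}/N$ and the columns are independent, $\E D_{ij}^2=\iint QR^{n-2}$, where
\[
Q=(\E\psi_c\psi_{c'})^2-\frac{b^2}N\Bigl(\norm{\E\,\xi\psi_cu_{c'}}^2+\norm{\E\,\xi\psi_{c'}u_c}^2\Bigr)+\frac{b^4}{N^2}\normf{\E\,\xi\xi^\top u_cu_{c'}}^2 .
\]
We bound the three terms using \eqref{eq:lind}. We also use that $\E\phi_1(g)\phi_2(g')$ is Lipschitz in $q$ for Schwartz functions $\phi_1,\phi_2$, because its derivative is $\E\phi_1'(g)\phi_2'(g')$.
\begin{itemize}
\item By Lemma~\ref{lem:gauss}, $\E\psi_c\psi_{c'}=b^2q+O(|q|^3+1/N)$.
\item Since $\norm c\le1$ and $\E g\psi(g)=b$, we have $\norm{\E\,\xi\psi_cu_{c'}}\ge\E\ip\xi c\psi_cu_{c'}=b+O(|q|+1/N)$. The same holds with $c$ and $c'$ exchanged.
\item The diagonal entries of $\E\,\xi\xi^\top u_cu_{c'}$ equal $R=1+O(|q|+1/N)$. By Bessel's inequality, the squares of its other entries sum to at most $2\norm u_\infty^4$.
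\end{itemize}
Together these give
\[
NQ\le b^4(Nq^2-1)+O(Nq^4+|q|+1/N).
\]
Multiply by $R^{n-2}\ge0$ and integrate. By H\"older's inequality, \eqref{eq:factor} and the moment bounds on $\sqrt Nq$,
\[
N\,\E D_{ij}^2\le b^4\iint_{G\times G}(Nq^2-1)\,m(c)^{n-2}m(c')^{n-2}\,dc\,dc'+o(1).
\]
The measure $m(c)^{n-2}dc$ on $G$ is invariant under signed permutations. Under its normalization, $cc^\top/\norm c^2$ therefore has mean $I/N$, so the last integral is zero. Thus $\E\sum_{i\ne j}D_{ij}^2=o(n)$. Markov's inequality and $Z\ge z_0$ give the claim off the diagonal. On the diagonal the difference is $1-b^2-\eta^2=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Put $t=X^\top c$. We first show that $t$ is close to $y$. The function
\[
\Phi(r)=\tfrac12\sum_{y=\pm1}u_y(r)\,e^{(r-by)^2/(4\eta^2)}
\]
is a Schwartz function because $\eta\le1/2$, and $\E\Phi(g)=\E e^{g^2/4}=\sqrt2$. By \eqref{eq:lind},
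\[
\E\bigl[Z\,\nu\{\norm{t-by}^2>4\eta^2n\}\bigr]\le e^{-n}(\sqrt2+o(1))^n\to0 .
\]
Since $Z\ge z_0$ w.h.p.\ and $1-b\le\eta$, w.h.p.\ $\nu\{\norm{t-y}>3\eta\sqrt n\}=o(1)$.

Put $r=\zeta/(4B)$. Suppose that $\norm{t-y}\le3\eta\sqrt n$ and $\ip ys>\zeta n$. Then $\ip c{Xs}=\ip ts>\zeta n/2$. Since $\norm{Xs}\le2Bn$, this gives $\ip ce>r$ for the unit vector $e=Xs/\norm{Xs}$. By a union bound over $\cS$, it is enough to prove that w.h.p.\ $\nu\{\ip ce>r\}\le\exp(-2an)$ for all unit vectors $e$.

Let $p=\nu\{\ip ce>r\}$, and suppose $p>0$. Two independent draws conditioned on this event satisfy $\E\ip c{c'}=\norm{\E c}^2\ge r^2$ and $\ip c{c'}\le1$. So they have $q\ge r^2/2$ with probability at least $r^2/2$. Hence
\[
p^2r^2/2\le(\nu\otimes\nu)\{q\ge r^2/2\},
\]
and the right side does not depend on $e$. By \eqref{eq:mR},
\[
\E\bigl[Z^2(\nu\otimes\nu)\{q\ge r^2/2\}\bigr]=\iint_{G\times G}R^n\,\mathbf 1\{q\ge r^2/2\}\le O(\sqrt N)\,(1-r^4/4)^{(N-n-3)/2}.
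\]
By Markov's inequality, w.h.p.\ $p\le\exp(-\eps r^4n/16+o(n))$ for all $e$. We may take $a=\eps r^4/40$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
In this proof $C_1,C_2,C_3$ depend only on $\eps$. We work on the event of Lemma~\ref{lem:regular}.

\emph{Step 1: moving $c$ along with $y$.} Given $(c,y,F)$, put
\[
c^F=c+b\,X(X^\top X)^{-1}(y^F-y),\qquad t=X^\top c,\qquad t^F=X^\top c^F .
\]
Then $t^F-by^F=t-by$. By \eqref{eq:nu},
\[
w(c,y)/w(c^F,y^F)=\exp\bigl((\norm t^2-\norm{t^F}^2)/2\bigr).
\]
For any fixed vector $v$, Chebyshev's inequality gives $|\sum_{i\in F}v_iy_i|\le2\tau\sqrt n\norm v$ with probability at least $1-1/(\tau n)$. Call $(c,y,F)$ \emph{good} if this holds for the three vectors $y$, $t$ and $(X^\top X)^{-1}X^\top c$. Their norms are at most $\sqrt n$, $B\sqrt N$ and $1/(\kappa\sqrt N)$. For a good triple we therefore have $|F|\le2\tau n$ and
\[
\norm{c^F-c}^2\le8\tau/\kappa^2,\qquad|\ip c{c^F-c}|\le4\tau/\kappa,\qquad\norm{t^F}^2\ge\norm t^2-16B\tau n .
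\]
So $w(c,y)\le e^{8B\tau n}w(c^F,y^F)$. Moreover, for large $n$ and $C_1=17/\kappa^2$, the point $c^F$ lies in the deterministic set
\[
G'=\bigl\{c':\ \bigl|\norm{c'}^2-1\bigr|\le C_1\tau,\ \ \operatorname{dist}(c',G)^2\le C_1\tau\bigr\}.
\]

\emph{Step 2: the weight of $G'$.} Let $Z'=\int_{G'}\prod_iu(\ip{X_i}{c'})\,dc'$, and take $\tau_0\le1/(6C_1)$. Fix $c'\in G'$ and let $T=\{k:|c'_k|>N^{-1/4}\}$. Then $|T|\le2\sqrt N$, so $\norm{c_T}^2\le2N^{-3/10}$ for every $c\in G$. For large $n$ it follows that
\[
\omega:=\norm{c'_T}^2\le2C_1\tau,\qquad\sigma^2:=\norm{c'}^2-\omega\in[1-3C_1\tau,\ 1+C_1\tau].
\]
Replace the signs outside $T$ by Gaussians, at a cost of $O_\eta(\sum_{k\notin T}c_k'^4)=o(1)$. This gives $\E u(\ip\xi{c'})=\E u(W+\sigma g)+o(1)$, where $W=\ip\xi{c'_T}$ is independent of $g$. Let $\phi$ be the standard Gaussian density. The density of $W+\sigma g$ at $r$ is at most
\[
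\sigma^{-1}\phi(r/\sigma)\,\E e^{rW/\sigma^2}\le\sigma^{-1}\phi(r/\sigma)\,e^{r^2\omega/(2\sigma^4)}.
\]
Therefore
\[
\E u(W+\sigma g)\le\sigma^{-1}\int u(r)\phi(r)\exp\Bigl(\frac{r^2}2\bigl(1-\sigma^{-2}+\omega\sigma^{-4}\bigr)\Bigr)dr .
\]
Here $u\phi$ is the density of $\pm b+\eta g$, whose absolute value is at most $1+|g|$ for every $\eta$. So the right side is at most $e^{C_2\tau}$, once $\tau_0=\tau_0(\eps)$ is small enough. The measure of $G'$ is at most $(1+C_1\tau)^{N/2}$. Thus $\E Z'\le e^{(C_1+C_2)\tau n+o(n)}$, and w.h.p.\ $Z'\le e^{C_3\tau n}$ with $C_3=C_1+C_2+1$.

\emph{Step 3: change of variables.} For fixed $y$ and $F$, the map $c\mapsto c^F$ is a translation. For fixed $F$, the map $y\mapsto y^F$ is a bijection. So for every rule of level at most $e^{-C_0\tau n}$,
\begin{align*}
\Pp\{\text{good},\ F\in\cF(y^F)\}
&\le\frac{e^{8B\tau n}}Z\sum_{z\in\cube}\Pp\{F\in\cF(z)\}\int_{G'}w(c',z)\,dc'\\
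&\le z_0^{-1}e^{(8B+C_3-C_0)\tau n}.
\end{align*}
Take $C_0=8B+C_3+1$. The triple fails to be good with probability at most $3/(\tau n)$, and the lemma follows.
\end{proof}

\section{Proof of Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
\emph{Constants.} Put $\beta=1/(64H)$. Choose $\theta\in(0,\beta/(2e))$ with $(2e\theta/\beta)^{\beta/2}\le e^{-C_0-1}$. Then choose $\tau\le\tau_0$ small, $L\ge H$ large and $\gamma\le1/4$ small, in this order, so that for large $n$
\begin{equation}\label{eq:constants}
\iota:=\tau+2\sqrt{\tau(H+K)}+\frac{2K}L+2\sqrt{\gamma L}\le\frac\theta{640},\qquad\sum_{j\le Kn/L^2+1}\binom nj\le e^{\min(a,\tau)n}.
\end{equation}
Let $V$ be the range of $\Ahi$, and let $|\Ahi|$ be the matrix absolute value. Since $\normf A^2\le Kn$ and $A$ has zero diagonal,
\begin{equation}\label{eq:hi}
\dim V\le Kn/L^2,\qquad\sum_i|\Alo_{ii}|=\sum_i|\Ahi_{ii}|\le\tr|\Ahi|\le Kn/L .
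\end{equation}

\emph{The set and the rule.} Let $\mathbf 1$ be the all-one vector, and define
\[
\cS=\{\sgn(v-r\mathbf 1):v\in V,\ r\in\R\},\qquad
\cU(z)=\bigl\{\{i:z_i(\Alo z+v)_i<-\tfrac1{16}\}:v\in V\bigr\}.
\]
As $v$ ranges over a subspace of dimension $d$, the sets $\{i:v_i>0\}$ have VC dimension at most $d$. By the Sauer--Shelah lemma there are at most $\sum_{j\le d}\binom nj$ of them \citep[Section~8.3]{vershynin}. Both $\cS$ and each $\cU(z)$ arise in this way from a subspace of dimension at most $\dim V+1$. So $|\cS|\le e^{an}$ and $|\cU(z)|\le e^{\tau n}$.

Let $\cF(z)$ consist of the sets $F$ such that $|F\cap U|\ge\beta\tau n/2$ for some $U\in\cU(z)$ with $|U|\le\theta n$. By the binomial tail bound, the level of $\cF$ is at most
\[
e^{\tau n}(2e\theta/\beta)^{\beta\tau n/2}\le e^{-C_0\tau n}.
\]
Now fix $y$ satisfying \eqref{eq:typical}, and put $h=\Alo y$.

\emph{Step 1: stability after a correction in $V$.} Let $r=\sqrt{\gamma/L}$ and $\mathcal B=\{\Delta:-y_i\Delta_i\in[0,r]\text{ for all }i\}$. For $\Delta\in\mathcal B$ we have $y+\Delta\in[-1,1]^n$. The form $y^\top Ay$ is multilinear, so it is at most $M(A)\le n$ on this solid cube. If in addition $\Delta\perp V$, then
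\[
n\ge(y+\Delta)^\top A(y+\Delta)\ge(1-\gamma)n+2\ip\Delta h-Lr^2n,
\]
and so $\ip\Delta h\le\gamma n$. By linear programming duality,
\[
r\inf_{v\in V}\sum_i\bigl(y_i(h_i+v_i)\bigr)_-=\inf_{v\in V}\max_{\Delta\in\mathcal B}\ip\Delta{h+v}=\max_{\Delta\in\mathcal B\cap V^\perp}\ip\Delta h\le\gamma n .
\]
Fix $v\in V$, depending on $y$ but not on $F$, such that $f=h+v$ satisfies
\begin{equation}\label{eq:stable}
\sum_i(y_if_i)_-\le2\sqrt{\gamma L}\,n .
\end{equation}

\emph{Step 2: many coordinates have a margin.} By \eqref{eq:typical}, $\ip yh\ge n/2$. Since $|h_i-\clip_{2H}(h_i)|\le h_i^2/(8H)$, we get $\ip y{\clip_{2H}(h)}\ge3n/8$. On the other hand, the last condition in \eqref{eq:typical} gives
\[
\ip y{\clip_{2H}(-v)}=\frac12\int_{-2H}^{2H}\ip y{\sgn(-v-s\mathbf 1)}\,ds\le\frac n8 .
\]
The two clipped vectors differ by at most $\min(|f_i|,4H)$ in coordinate $i$. So $\sum_i\min(|f_i|,4H)\ge n/4$, and at least $n/(32H)=2\beta n$ indices have $|f_i|\ge1/8$. By \eqref{eq:stable}, at most $8\iota n\le\beta n$ indices have $y_if_i\le-1/8$. Thus the set $P=\{i:y_if_i\ge1/8\}$ has at least $\beta n$ elements.

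\emph{Step 3: locating the flips.} Put $D=\Alo(y^F-y)$ and
\[
U=\{i:y_i^F(f_i+D_i)<-\tfrac1{16}\}.
\]
Since $f+D=\Alo y^F+v$, we have $U\in\cU(y^F)$. The coordinates of $y^F-y$ are independent, with means $-2\tau y_i$ and variances at most $4\tau$. So
\[
\E\norm D^2\le4\tau^2Hn+4\tau Kn,\qquad\E\norm D_1\le2\sqrt{\tau(H+K)}\,n .
\]
If $i\in U\setminus F$, then $y_if_i<-1/32$ or $|D_i|>1/32$. By \eqref{eq:constants} and \eqref{eq:stable}, $\E|U|\le32\iota n\le\theta n/20$. So $|U|\le\theta n$ with probability at least $0.95$.

Adding $i$ to $F$ changes $D_i$ by at most $2|\Alo_{ii}|$. Hence $\E[|D_i|\mid i\in F]\le\E|D_i|+2|\Alo_{ii}|$, and \eqref{eq:hi} gives $\E\sum_{i\in F}|D_i|\le\tau\iota n$. The expected number of $i\in F$ with $|D_i|\ge1/16$ is therefore at most $16\tau\iota n\le\beta\tau n/40$. With probability at least $0.9$, there are at most $\beta\tau n/4$ such indices.

Finally, $|F\cap P|\ge3\beta\tau n/4$ with probability $1-o(1)$. Every $i\in F\cap P$ with $|D_i|<1/16$ belongs to $U$. So with probability at least $0.85-o(1)$ we have both $|U|\le\theta n$ and $|F\cap U|\ge\beta\tau n/2$. In that case $F\in\cF(y^F)$.
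\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Put $H=80B^2K$ and $\zeta=1/(16H)$. Take $a$ from Lemma~\ref{lem:spread}, take $C_0,\tau_0$ from Lemma~\ref{lem:hidden}, and then take $\tau,L,\gamma$ from Lemma~\ref{lem:visible}. None of these depends on $\eta$. We may therefore choose $\eta$ last, with $\eta\le\zeta/6$ and $\eta^2\le\gamma/8$. We work on the intersection of the events of Lemmas~\ref{lem:regular}, \ref{lem:match}, \ref{lem:spread} and~\ref{lem:hidden}. These events do not depend on $A$.

Let $A$ be as in the statement, with $\cS$ and $\cF$ from Lemma~\ref{lem:visible}. By Lemmas~\ref{lem:hidden} and~\ref{lem:visible}, the set of $y$ satisfying all four conditions in \eqref{eq:typical} has $\nu$-probability $o(1)$. We show that the last three conditions usually hold.

We have $\norm{b^2S+\eta^2I}\le B^2$. The matrices $|\Ahi|$ and $(\Alo)^2$ are positive semidefinite, with Frobenius norms at most $\sqrt{Kn}$ and $L\sqrt{Kn}$. So Lemma~\ref{lem:match} and \eqref{eq:hi} give
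\[
\E_\nu\,y^\top|\Ahi|y\le\frac{B^2Kn}L+o(n)\le\frac n{40},\qquad\E_\nu\norm{\Alo y}^2\le B^2Kn+o(n)\le\frac{Hn}{40}.
\]
By Markov's inequality, the second and third conditions fail with probability at most $1/10$ and $1/40$. By Lemma~\ref{lem:spread}, the fourth fails with probability $o(1)$. It follows that $\nu\{y^\top Ay\ge(1-\gamma)n\}\le1/2$ for large $n$.

Since $y^\top Ay\le n$ everywhere, we get $\E_\nu y^\top Ay\le(1-\gamma/2)n$. By Lemma~\ref{lem:match} and $\tr A=0$, we also have $\E_\nu y^\top Ay=b^2\ip AS+o(n)$. As $b^2\ge1-\gamma/8$, this gives $\ip AS\le(1-\gamma/4)n$ for large $n$. Take $\gamma_1=\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:exist}. For part (ii), a certificate for a sample is also a certificate for each of its subsamples. So we may assume $\eps\le1/2$ and $N=\lceil(1+\eps)n\rceil$. Take $\delta_0$ and $K$ from Lemmas~\ref{lem:regular} and~\ref{lem:size}, and $\gamma_1$ from Lemma~\ref{lem:gap}. Let $0<\delta\le\delta_0$. Below, $C$ depends only on $\lambda$ and $\eps$.

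We compare $P_{J^*}$ with the uniform distribution $P_0$. By Jensen's inequality, $\E_{P_0}e^{x^\top J^*x/2}\ge1$. With \eqref{eq:subg}, \ref{P1} and \ref{P2}, this gives
\[
\mathrm{KL}(P_{J^*}\,\|\,P_0)\le\frac12\E_{P_{J^*}}x^\top J^*x=\frac12\sum_i\E_{P_{J^*}}\ip{J_i^*}{x}\tanh\ip{J_i^*}{x}\le C\normf{J^*}^2\le C\delta n .
\]
The transportation inequality of \citet{marton} states that any distribution $P$ on $\cube$ has a coupling with $P_0$ whose expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(P\|P_0)/2}$. Apply it independently to each row of $X$. This produces a uniform sample $X'$, with moment matrix $S'$. By Hoeffding's inequality, $\normf{X-X'}^2\le C\sqrt\delta\,Nn$ w.h.p. Lemma~\ref{lem:regular}(a), applied to both samples, then gives
\[
\normf{S-S'}\le\frac{\norm X+\norm{X'}}N\normf{X-X'}\le C\delta^{1/4}\sqrt n .
\]

Suppose that $X$ has a certificate $A$, scaled so that $M(A)=n$. By Lemma~\ref{lem:size}, $\normf A^2\le Kn$. By Lemma~\ref{lem:gap} applied to $X'$,
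\[
n=\ip AS\le\ip A{S'}+\normf A\normf{S-S'}\le\bigl(1-\gamma_1+C\sqrt K\,\delta^{1/4}\bigr)n .
\]
This is impossible when $\delta=\delta(\lambda,\eps)$ is small. So w.h.p.\ there is no certificate, and the MLE exists by Lemma~\ref{lem:exist}.

It remains to treat fields. Add a spin with index $0$, and put $J_{0i}=h_i$. For any signs $\sigma_k$, the likelihood of the samples $x^{(k)}$ under $(J,h)$ is $2^N$ times the likelihood of the points $(\sigma_k,\sigma_kx^{(k)})$ under this zero-field model on $n+1$ spins. Choose the signs independently and uniformly. Since $P_{J^*}$ is symmetric under $x\mapsto-x$, these points are independent samples from $P_{J^*}$ with one isolated spin added. That model belongs to $\mathrm{WIM}(n+1,\lambda,\delta)$. The zero-field result, with $\eps/2$ in place of $\eps$, now gives both statements.
\end{proof}

\end{document}
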